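\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\lev}{\mathcal L}
\newcommand{\vk}{\vec\kappa}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Id}{\mathrm{Id}}

\title{A short proof of the inversion theorem for the contour method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recovery of the anisotropy of a stationary Gaussian random field from the covariance of the normals to a level set. The inversion theorem of Aza\"is, Dalmao and De Castro states that the anisotropy parameters are given by the unique solution of a convex program, and that gradient descent finds this solution at an explicit linear rate.

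We first give a short proof, which works one direction at a time and uses no result of convex analysis. The assertion on gradient descent is false as printed, because the rate is too fast and the iterates can leave the domain. We give counterexamples and prove the corrected assertion, including global linear convergence of plain gradient descent.

We then give a second way to invert the map, which needs no optimization. A fixed-point iteration halves the error at each step, for every dimension, anisotropy and starting point.
\end{abstract}

\noindent\textbf{Keywords} Gaussian random field; Anisotropy; Contour method; Palm measure; Gradient descent; Hilbert's projective metric.

\section{Introduction}

\subsection{Recovering the anisotropy parameters from the normals}

A thresholded image of a smooth random field still shows the direction of the gradient along the boundary between black and white. Caba\~na \cite{Cab} used these directions to study anisotropy in the plane, and Aza\"is, Dalmao and De Castro \cite{ADD} extended his contour method to every dimension. The covariance of the normals has the same eigenvectors as the covariance of the gradient, but its eigenvalues $\cZ(\vk)$ depend nonlinearly on the anisotropy parameters $\vk$. The method therefore rests on one question: \emph{does $\cZ(\vk)$ determine $\vk$, and how is $\vk$ computed?}

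The answer is the inversion theorem \cite[Theorem 4]{ADD}, which makes two assertions. The first is that a convex program has a unique solution, from which $\vk$ is read off. The second is that gradient descent with a constant step stays in any box $(a,b)^d$ containing the solution and the starting point, and converges at an explicit linear rate.

We prove the first assertion as it stands. The second cannot be proved as it stands, since it is false. It needs different constants, and it needs either a wide enough box or iterates clipped to the box. Our contributions are as follows.
\begin{itemize}
\item \emph{A pointwise proof of the inversion theorem:} the objective is an integral over the sphere, and the true parameter minimizes the integrand at every point. The mean value theorem, applied to the same integrand, gives the rate. See Theorem~\ref{thm:main}.
\item \emph{The need for the corrections:} the printed rate and the invariance of the box both fail for an isotropic field, and the dimensional factor in our rate is optimal. See Proposition~\ref{prop:false}.
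\item \emph{An inversion with rate $1/2$:} a comparison of two integrands shows that $\cZ$ is a bi-Lipschitz bijection in logarithmic coordinates. It also gives an algorithm with no step size, box or condition number. See Theorem~\ref{thm:fixed}.
\end{itemize}

\subsection{Outline}

Section~\ref{s:not} sets up the problem and Section~\ref{s:old} describes earlier arguments. Section~\ref{s:palm} computes the Palm law of the normal, Section~\ref{s:main} proves the inversion theorem, and Section~\ref{s:fixed} studies the fixed-point iteration. The counterexamples are in Appendix~\ref{s:app}. The isotropy test of \cite{ADD} is a separate matter and is not considered here.

\subsection{Notation and framework}\label{s:not}

Let $d\ge2$. As in \cite{ADD}, $X(\cdot)$ is a real stationary Gaussian field on $\R^d$ with $\mathcal C^2$ paths, positive variance and nondegenerate gradient covariance $\Lambda$. After rescaling the field,
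\[
\Lambda=P^\top\Diag(\kappa_1^2,\dots,\kappa_d^2)\,P,\qquad
\vk\in\Delta_+:=\Big\{\vk\in(0,\infty)^d:\ \sum_i\kappa_i^2=1\Big\},
\]
with $P$ orthogonal. For a level $\ell$ and a nonempty bounded open set $\cT$, put $\lev(\cT):=\{t\in\cT:X(t)=\ell\}$ and $N(t):=X'(t)/\|X'(t)\|$. The \emph{Palm law of the normal} is the measure $B\mapsto\E\,\cH^{d-1}\{t\in\lev(\cT):N(t)\in B\}$, normalized to have mass one.

\paragraph{Integrals on the sphere.}
Let $\eta$ be the uniform probability measure on $\Sph$. Powers, logarithms and inequalities of vectors are taken coordinatewise, and $\one:=(1,\dots,1)$. For $z\in\Sph$, set
\[
p:=\frac{d-1}2,\qquad y=y(z):=(z_1^2,\dots,z_d^2),\qquad q_u=q_u(z):=\langle u,y\rangle .
\]
Thus $q_u$ is a weighted average of the coordinates of $u$. For $u,\lambda\in(0,\infty)^d$, define
\[
\Xi(u):=-\frac1p\int q_u^{-p}\dd\eta,\qquad
\Omega(u):=\nabla\Xi(u)=\int y\,q_u^{-p-1}\dd\eta,\qquad
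m(\lambda):=\int y\,q_\lambda^{-1/2}\dd\eta .
\]
The standard moments $\int z_i^2z_j^2\dd\eta=(1+2\cdot1_{\{i=j\}})/(d(d+2))$ give
\begin{equation}\label{e:M}
M:=\int yy^\top\dd\eta=\frac{2\,\Id+\one\one^\top}{d(d+2)},
\quad\text{with eigenvalues }\ \frac{2}{d(d+2)}\ \text{ on }\one^\perp\ \text{ and }\ \frac1d\ \text{ on }\R\one .
\end{equation}

\paragraph{The convex program.}
Let $\pi=\Pi(\vk)$ be the positive multiple of $\vk^{-2}$ for which $\int q_\pi^{-p-1}\dd\eta=1$. Then $\kappa_i^2=\pi_i^{-1}/\sum_j\pi_j^{-1}$, so finding $\vk$ amounts to finding $\pi$. Put
\begin{equation}\label{e:Z}
\cZ(\vk):=\Omega(\pi)=\int y\,q_\pi^{-p-1}\dd\eta,
\qquad
F(u):=\langle\cZ(\vk),u\rangle-\Xi(u).
\end{equation}
The vector $\cZ(\vk)$ belongs to the open simplex $\cS:=\{x\in(0,\infty)^d:\sum_ix_i=1\}$. The objects $\Pi$, $\cZ$ and $\Xi$ are those of \cite[Section 3.2]{ADD}, and the program there is the minimization of $F$. We extend $F$ to $[0,\infty)^d$ by the same formula, allowing the value $+\infty$.

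\section{Existing methods}\label{s:old}

\subsection{Convexity methods}

The proof in \cite{ADD} computes the Hessian of $\Xi$, deduces strict concavity, and identifies the minimizer through the Fenchel--Legendre conjugate. It then bounds the Hessian on the box and applies the convergence theorem for smooth strongly convex functions \cite[Theorem 2.1.15]{Nes}.

The density of the normals also appears in the work of Klatt, H\"ormann and Mecke \cite[Eq.~(44)]{KHM}. It is proportional to the density of the surface area measure of an ellipsoid with semi-axes $1/\kappa_i$. The bijectivity of $\cZ:\Delta_+\to\cS$ is therefore a case of a theorem of Dare on Minkowski tensors \cite[Proposition 3.3 and Corollary 3.4]{Dare}. He credits this case to earlier work, reference [3] of his paper, which we have not consulted. His proof covers the area measures of every positive order. It uses a variational formula, Kubota's formula, the Hessian of a logarithmic potential, coercivity and the inverse function theorem.

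Two classical devices enter our proof of Theorem~\ref{thm:main}. Minimizing under the integral sign is the usual proof that a density power divergence is nonnegative \cite{BHHJ}; here the exponent is negative. Writing a gradient step as a symmetric matrix acting on the error goes back at least to Polyak \cite[Section 1.4]{Pol}.

\subsection{Fixed-point methods}

The eigenvalues of the spatial sign covariance matrix pose a similar inverse problem, without the Palm weight \cite{DTV}. For that problem, D\"urre, Fried and Vogel \cite[Section 3]{DFV} proposed the analogue of iteration \eqref{e:T} below, and supported its convergence by simulations. It is classical that monotone homogeneous maps of degree less than one contract Hilbert's projective metric \cite{Bus}. Cohen and Peng \cite[Lemma 3.2 and Corollary 3.4]{CP} use this mechanism to compute Lewis weights. Our observation is that the Palm weight puts $\cZ$ in this setting, with degree $1/2$.

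\section{Main results}

\subsection{The Palm law of the normal}\label{s:palm}

The next lemma recovers the statistical meaning of $\cZ$ given in \cite[Theorem 3]{ADD}, and records a second formula for $\Omega$. Parts (i) and (ii) of Theorem~\ref{thm:main} do not depend on it.

\begin{lemma}[Palm density of the normal]\label{lem:palm}
Under the Palm law, $PN$ has density $q_\pi^{-p-1}$ with respect to $\eta$, and $N$ has covariance $P^\top\Diag(\cZ(\vk))P$. Moreover, for $u\in(0,\infty)^d$ and $\lambda=u^{-1}$,
\begin{equation}\label{e:swap}
\Omega_i(u)=(\lambda_1\cdots\lambda_d)^{1/2}\,\lambda_i\,m_i(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in $\R^d$, and put $G_i:=\lambda_i^{1/2}g_i$ and $c:=\E\|g\|$. For $\varphi$ continuous on $\Sph$, integrating the density of $G$ in polar coordinates gives
\begin{equation}\label{e:polar}
\E\big[\|G\|\,\varphi(G/\|G\|)\big]=c\,(\lambda_1\cdots\lambda_d)^{-1/2}\int\varphi\,q_u^{-p-1}\dd\eta .
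\end{equation}
Indeed, the radial integral $\int_0^\infty r^de^{-r^2q_u/2}\dd r$ is proportional to $q_u^{-p-1}$, and the case $\lambda=\one$ identifies the constant. For $\varphi(z)=z_i^2$, the left side is $\lambda_i\,\E[g_i^2(\sum_j\lambda_jg_j^2)^{-1/2}]=c\,\lambda_im_i(\lambda)$. This proves \eqref{e:swap}.

For a stationary Gaussian field, the Kac--Rice formula \cite[Theorem 7.1]{AAL} reads
\[
\E\int_{\lev(\cT)}\varphi(PN(t))\dd\cH^{d-1}(t)=|\cT|\,f(\ell)\,\E\big[\|X'(0)\|\,\varphi(PN(0))\big],
\]
where $f$ is the density of $X(0)$. Since $PX'(0)$ has the law of $G$ with $\lambda=\vk^2$, formula \eqref{e:polar} gives the Palm density. This density is even in each coordinate, so the covariance of $PN$ is diagonal, with diagonal $\cZ(\vk)$ by \eqref{e:Z}.
\end{proof}

\subsection{Inversion by the convex program}\label{s:main}

For $0<a<b<\infty$, set
\[
\alpha:=\frac{d+1}{d(d+2)}\,b^{-\frac{d+3}2},\qquad
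\beta:=\frac{d+1}{2d}\,a^{-\frac{d+3}2},\qquad
h:=\frac2{\alpha+\beta},\qquad
Q:=\frac\beta\alpha=\frac{d+2}2\Big(\frac ba\Big)^{\frac{d+3}2}.
\]

\begin{theorem}[Inversion theorem]\label{thm:main}
Let $\vk\in\Delta_+$ and $\pi=\Pi(\vk)$.
\begin{enumerate}
\item[(i)] The function $F$ attains its minimum over $[0,\infty)^d$ at $\pi$, and only there.
\item[(ii)] Let $\pi,u^{(0)}\in[a,b]^d$, and let $u^{(k+1)}$ be $u^{(k)}-h\nabla F(u^{(k)})$ with each coordinate clipped to $[a,b]$. Then, for all $k$,
\begin{equation}\label{e:rate}
\|u^{(k)}-\pi\|\le\Big(\frac{Q-1}{Q+1}\Big)^k\|u^{(0)}-\pi\|\le\exp\Big(-\frac{2k}{Q+1}\Big)\|u^{(0)}-\pi\| .
\end{equation}
\item[(iii)] Let $\pi,u^{(0)}\in(a,b)^d$, and suppose that the box is wide, in the sense that
\begin{equation}\label{e:wide}
b>\max_i\pi_i+\|u^{(0)}-\pi\|\qquad\text{and}\qquad a\le\frac{b^{-p}}{2d}.
\end{equation}
Then plain gradient descent, $u^{(k+1)}=u^{(k)}-h\nabla F(u^{(k)})$, stays in $(a,b)^d$ and satisfies \eqref{e:rate}.
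\end{enumerate}
\end{theorem}

Any two points $\pi,u^{(0)}$ of $(0,\infty)^d$ lie in a wide box: choose $b$ large, then $a$ small. Part (iii) thus gives linear convergence of plain gradient descent from every starting point.

\begin{proof}
(i) By \eqref{e:Z},
\[
F(u)=\int\Big(q_u\,q_\pi^{-p-1}+\frac1p\,q_u^{-p}\Big)\dd\eta .
\]
For $t>0$, the function $s\mapsto st^{-p-1}+s^{-p}/p$ has derivative $t^{-p-1}-s^{-p-1}$, so its only minimizer is $s=t$. Hence $u=\pi$ minimizes the integrand at every $z$. If $u_i\ne\pi_i$, then $q_u\ne q_\pi$ near the $i$-th basis vector, and so $F(u)>F(\pi)$.

\smallskip
(ii) Let $u\in[a,b]^d$, so that $q_u$ and $q_\pi$ take their values in $[a,b]$. By the mean value theorem,
\[
q_\pi^{-p-1}-q_u^{-p-1}=w\,\langle y,u-\pi\rangle,
\qquad\text{where}\qquad (p+1)\,b^{-p-2}\le w(z)\le(p+1)\,a^{-p-2}.
\]
Multiplying by $y$ and integrating, we get
\begin{equation}\label{e:secant}
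\nabla F(u)=H(u-\pi),\qquad H:=\int w\,yy^\top\dd\eta .
\end{equation}
By \eqref{e:M}, the symmetric matrix $H$ has its eigenvalues in $[\alpha,\beta]$. Those of $\Id-hH$ therefore have modulus at most $(Q-1)/(Q+1)$, that is,
\begin{equation}\label{e:step}
\|u-h\nabla F(u)-\pi\|\le\frac{Q-1}{Q+1}\,\|u-\pi\| .
\end{equation}
Clipping a coordinate to $[a,b]$ does not increase its distance to $\pi_i$. This proves \eqref{e:rate}, the last inequality being $1-x\le e^{-x}$.

\smallskip
(iii) Let $u\in(a,b)^d$ satisfy $\|u-\pi\|\le\|u^{(0)}-\pi\|$, and put $u^+:=u-h\nabla F(u)$. By \eqref{e:step} and induction, it is enough to show that $u^+\in(a,b)^d$. The bound $u_i^+<b$ follows at once from \eqref{e:step} and \eqref{e:wide}.

For the lower bound, write $u_i^+=u_i-h\cZ_i(\vk)+h\Omega_i(u)$ and recall that $\cZ_i(\vk)<1$. Since $1=\int q_\pi^{-p-1}\dd\eta>b^{-p-1}$, we have $b>1$. Hence $a<1/4$ and $h<2/\beta<4a^2<a$. So $u_i^+>a$ whenever $u_i>2a$.

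Suppose now that $u_i\le2a$. Raising the other coordinates of $u$ to $b$ gives a vector $v$ with $\Omega_i(u)\ge\Omega_i(v)$ and $q_{v^{-1}}\le1/u_i$. By \eqref{e:swap} and \eqref{e:wide},
\[
\Omega_i(u)\ \ge\ b^{-p}\,u_i^{-3/2}\,m_i(v^{-1})\ \ge\ \frac{b^{-p}}{d\,u_i}\ \ge\ 1 .
\]
Thus $u_i^+>u_i>a$.
\end{proof}

\begin{remark}[Smoothness and strong convexity]
The computation in (ii) gives $\nabla F(u)-\nabla F(v)=H(u-v)$ for any $u,v\in[a,b]^d$, with the same bounds on $H$. So $F$ is $\alpha$-strongly convex and $\beta$-smooth on the box. This is the corrected form of \cite[Lemma 6]{ADD}, obtained here as a by-product.
\end{remark}

\subsection{Inversion without a box}\label{s:fixed}

For $x,x'\in(0,\infty)^d$, Hilbert's projective distance is
\[
\delta(x,x'):=\max_i\log\frac{x_i}{x_i'}-\min_i\log\frac{x_i}{x_i'} .
\]
It is the norm of $\log x-\log x'$ in the quotient $\R^d/\R\one$, equipped with the norm $\max-\min$. The logarithm maps $\cS$ bijectively onto this quotient, so $(\cS,\delta)$ is a complete metric space. Given $Z\in\cS$, define $T_Z:\cS\to\cS$ by
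\begin{equation}\label{e:T}
T_Z(\lambda)_i:=\frac{Z_i/m_i(\lambda)}{\sum_jZ_j/m_j(\lambda)} .
\end{equation}

\begin{theorem}[Inversion at rate $1/2$]\label{thm:fixed}
The map $\cZ:\Delta_+\to\cS$ is a bijection, and
\begin{equation}\label{e:bilip}
\delta(\vk,\vk')\le\delta\big(\cZ(\vk),\cZ(\vk')\big)\le3\,\delta(\vk,\vk').
\end{equation}
If $Z=\cZ(\vk)$, then for every $\lambda^{(0)}\in\cS$ the iterates $\lambda^{(k+1)}=T_Z(\lambda^{(k)})$ satisfy
\[
\delta(\lambda^{(k)},\vk^2)\le2^{-k}\,\delta(\lambda^{(0)},\vk^2).
\]
\end{theorem}

\begin{proof}
If $s\lambda'\le\lambda\le t\lambda'$, comparing integrands gives $t^{-1/2}m(\lambda')\le m(\lambda)\le s^{-1/2}m(\lambda')$. Therefore
\begin{equation}\label{e:half}
\delta\big(T_Z(\lambda),T_Z(\lambda')\big)=\delta\big(m(\lambda),m(\lambda')\big)\le\tfrac12\,\delta(\lambda,\lambda').
\end{equation}
By Banach's theorem, $T_Z$ has exactly one fixed point for each $Z\in\cS$, and each step at least halves the distance to it. By \eqref{e:swap} and the homogeneity of $m$,
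\begin{equation}\label{e:log}
\log\cZ(\vk)=\log\lambda+\log m(\lambda)\quad\text{modulo }\R\one,\qquad\text{where }\lambda=\vk^2 .
\end{equation}
So $\vk^2$ is fixed by $T_Z$ if and only if $\cZ(\vk)=Z$. This proves the bijectivity and the rate. Finally, \eqref{e:half}, \eqref{e:log} and the triangle inequality place $\delta(\cZ(\vk),\cZ(\vk'))$ between $\frac12$ and $\frac32$ times $\delta(\vk^2,\vk'^{\,2})=2\delta(\vk,\vk')$.
\end{proof}

\paragraph{Consequences in practice.}

\emph{Empirical input.} A positive definite empirical covariance of unit normals has trace one, so its eigenvalues form a point $Z$ of $\cS$. By Theorem~\ref{thm:fixed}, this point is $\cZ(\vk)$ for exactly one $\vk$. Theorem~\ref{thm:main} therefore applies to data as well as to exact eigenvalues, and \eqref{e:bilip} bounds the effect of the estimation error.

\emph{Strong anisotropy.} Put $R:=\max_iZ_i/\min_iZ_i$ and start from $\lambda^{(0)}=\one/d$. Comparing $\vk$ with the isotropic parameter in \eqref{e:bilip} gives $\delta(\one,\vk)\le\log R$. For two points of $\cS$, the distance $\delta$ bounds the modulus of every logarithmic ratio of coordinates. Hence
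\[
\max_i\big|\log(\lambda_i^{(k)}/\kappa_i^2)\big|\le2^{1-k}\log R .
\]
The number of steps needed for a given relative accuracy grows at most like $\log\log R$. The condition number $Q$, in contrast, is a power of $b/a$.

\begin{thebibliography}{99}

\bibitem{AAL} D.~Armentano, J.-M.~Aza\"is and J.~R.~Le\'on. On a general Kac--Rice formula for the measure of a level set. arXiv:2304.07424.

\bibitem{ADD} J.-M.~Aza\"is, F.~Dalmao and Y.~De Castro. Gaussian random field's anisotropy using excursion sets. arXiv:2512.11085, version of December 2025.

\bibitem{BHHJ} A.~Basu, I.~R.~Harris, N.~L.~Hjort and M.~C.~Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559, 1998.

\bibitem{Bus} P.~J.~Bushell. Hilbert's metric and positive contraction mappings in a Banach space. \emph{Arch. Rational Mech. Anal.} 52, 330--338, 1973.

\bibitem{Cab} E.~M.~Caba\~na. Affine processes: a test of isotropy based on level sets. \emph{SIAM J. Appl. Math.} 47, 886--891, 1987.

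\bibitem{CP} M.~B.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. arXiv:1412.0588, 2014.

\bibitem{Dare} E.~Dare. Associated ellipsoids from translation-invariant Minkowski tensors of rank two. arXiv:2612.16501, 2026.

\bibitem{DFV} A.~D\"urre, R.~Fried and D.~Vogel. The spatial sign covariance matrix and its application for robust correlation estimation. arXiv:1606.02274, 2016.

\bibitem{DTV} A.~D\"urre, D.~E.~Tyler and D.~Vogel. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. \emph{Statist. Probab. Lett.} 111, 80--85, 2016.

\bibitem{KHM} M.~A.~Klatt, M.~H\"ormann and K.~Mecke. Characterization of anisotropic Gaussian random fields by Minkowski tensors. arXiv:2111.13349, 2021.

\bibitem{Nes} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Second edition, Springer, 2018.

\bibitem{Pol} B.~T.~Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

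\end{thebibliography}

\appendix

\section{Why the printed statement must be corrected}\label{s:app}

Theorem 4 of \cite{ADD} asserts the conclusion of Theorem~\ref{thm:main}(iii) without condition \eqref{e:wide}. Its constants, once $\int z_1^4\dd\eta=3/(d(d+2))$ is inserted, are
\[
\alpha_0=\frac12\,b^{-\frac{d+3}2},\qquad
\beta_0=\frac{3(d+1)}{2(d+2)}\,a^{-\frac{d+3}2},\qquad
h_0=\frac2{\alpha_0+\beta_0},\qquad Q_0=\frac{\beta_0}{\alpha_0}.
\]
Two steps of the argument there fail. The value of $\alpha_0$ comes from taking $1/d$ as the smallest eigenvalue of $M$, whereas it is the largest. Also, the iterates are said to stay in the box because they approach $\pi$, but this only keeps them in a ball.

\begin{proposition}[Counterexamples]\label{prop:false}
Take $\kappa_i^2=1/d$ for all $i$, so that $\pi=\one$ and $\cZ(\vk)=\one/d$.
\begin{enumerate}
\item[(a)] If $a<1<b$ and $b^{(d+3)/2}<4/3$, then the bound \eqref{e:rate} with $h_0$ and $Q_0$ fails at $k=1$, for starting points arbitrarily close to $\pi$.
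\item[(b)] No constant step contracts the distance to $\pi$, throughout a neighbourhood of $\pi$, by a factor smaller than $(Q_*-1)/(Q_*+1)$, where $Q_*=(d+2)/2$.
\item[(c)] Let $d=2$, $a=9/10$, $b=2L$ and $u^{(0)}=(1,L)$, with $L$ large. Plain gradient descent leaves $[0,\infty)^2$ within two steps, whether the step size is $h_0$ or $h$.
\end{enumerate}
\end{proposition}

\begin{proof}
As $u\to\one$, the matrix $H$ in \eqref{e:secant} tends to $(p+1)M$. The eigenvalues of this limit are $\gamma:=(d+1)/(d(d+2))\le3/8$ on $\one^\perp$ and $Q_*\gamma$ on $\R\one$. So, as $u^{(0)}\to\pi$ along these two subspaces, one step of size $\tau$ multiplies the distance to $\pi$ by factors tending to $|1-\tau\gamma|$ and $|1-\tau Q_*\gamma|$ respectively.

For (a), the hypothesis gives $\alpha_0>3/8\ge\gamma$. Hence $|1-h_0\gamma|>1-h_0\alpha_0=(Q_0-1)/(Q_0+1)$. For (b), the larger of the two factors is at least $(Q_*-1)/(Q_*+1)$ for every $\tau$.

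For (c), as $L\to\infty$ we have
\[
h_0\to\tfrac{16}9\big(\tfrac9{10}\big)^{5/2}\in(1.36,\,1.37),\qquad
h\to\tfrac83\big(\tfrac9{10}\big)^{5/2}>2 .
\]
By dominated convergence, $\Omega_1(u)\to0$ as $u_2\to\infty$, uniformly in $u_1\ge1/4$. With step $h$, we get $u_1^{(1)}=1-h/2+o(1)<0$. With step $h_0$, we get $u_1^{(1)}=1-h_0/2+o(1)\in(1/4,a)$ and $u_2^{(1)}\ge L-1$. The next step then gives $u_1^{(2)}=1-h_0+o(1)<0$.
\end{proof}

Part (c) shows that some restriction on the box, or clipping, is necessary even with the correct constants. Part (b) shows that the factor $(d+2)/2$ in $Q$ cannot be lowered. Since $Q/Q_0=(d+2)^2/(6(d+1))$, our rate is better than the printed one when $d=2$. When $d\ge3$, no constant step achieves the printed rate on narrow boxes.

\end{document}
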